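\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lopt}{\Lambda_{\mathrm{opt}}}
\newcommand{\Oopt}{\Omega_{\mathrm{opt}}}
\newcommand{\Qopt}{Q_{\mathrm{opt}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Asynchronous Dual Decomposition under Arbitrary Update Schedules and Unrelated Local Stepsizes}
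\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dual decomposition for a sum of convex costs over a network in which each edge updates its multiplier at arbitrary times, from noisy data, with its own stepsizes. Lin, Shames and Ne\v{s}i\'c state almost sure convergence when every edge has a positive update frequency, the stepsizes are comparable, the dual function is radially unbounded and the iterates are bounded. We remove the first three conditions, and reduce the fourth to non-divergence, for all \emph{block regular} dual functions. This class contains all differentiable dual functions and also non-differentiable ones. A restriction is unavoidable: the earlier theorem fails on a three-agent example, and for scalar edge constraints block regularity is necessary and sufficient for our conclusion. We then give an exact reformulation, on the same graph, that makes every problem block regular. On it the same iteration converges almost surely for general convex costs, with none of the four conditions, provided that each edge is updated infinitely often. For coercive local costs it also recovers primal solutions without averaging.
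\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{D}{ual} methods for distributed optimization attach a multiplier to each edge of a network and adjust it according to the disagreement between the two endpoints. A synchronous version is analyzed in \cite{TTM}, and a version with independent random timers and strongly convex costs in \cite{NCN}. Lin, Shames and Ne\v{s}i\'c \cite{LSN} consider general convex costs, noisy supergradients and local stepsizes. Their main result \cite[Theorem 1]{LSN} asserts almost sure convergence to the dual optimal set under standard assumptions and the following four hypotheses:
\begin{enumerate}[(H1)]
\item every edge is updated in a positive asymptotic fraction of the iterations \cite[Assumption 2]{LSN};
\item the stepsizes of different edges are comparable \cite[Assumption 3(ii),(iii)]{LSN};
\item the dual function is radially unbounded \cite[Assumption 1(iv)]{LSN};
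\item the iterates are bounded \cite[Assumption 5]{LSN}.
\end{enumerate}
Hypotheses (H1) and (H2) tie all edges to one time scale. Hypothesis (H3) fails for consensus constraints on any graph with a cycle. In this paper the edges share no time scale at all.

\paragraph{The Main Contributions}
First, we identify a property of the dual function, block regularity, under which the algorithm of \cite{LSN} needs none of (H1)--(H3) (Theorem~\ref{main}). The schedule may be chosen by an adversary who observes the past, and the local stepsize sequences may be unrelated. If each edge is updated infinitely often, then almost surely the iterates converge to the optimal set or diverge to infinity. If some edges stop, the remaining ones solve the problem that is left. Divergence has probability zero for strongly convex costs, and small probability for small stepsizes in general. Block regularity holds, for instance, when every agent with two or more neighbors has a strictly convex cost.

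Second, we show that this is sharp. As stated, \cite[Theorem 1]{LSN} is false for non-differentiable dual functions (Section~\ref{S-NE}). For scalar edge constraints, the conclusion of Theorem~\ref{main} holds if and only if the dual function is block regular. For blocks of any dimension we characterize, in the absence of local and redundant constraints, the problems for which convergence survives all translations of the costs (Theorem~\ref{nec}).

Lastly, we obtain the conclusion of \cite[Theorem 1]{LSN} for \emph{all} convex problems considered there, with all of (H1)--(H4) removed, by changing the local subproblem (Theorem~\ref{lift}). The graph and the form of the update stay the same. Without noise, the constant stepsize $1/2$ works for every problem and every schedule that updates each edge infinitely often.

\paragraph{Comparison to the Literature}
The closest results on arbitrary schedules concern free-steering relaxation \cite{BHT,Kiwiel} and random Bregman projections \cite{BB}. They treat strictly convex costs, hence differentiable dual functions, and use error-free steps that improve the dual value at every iteration. Here the dual value is not monotone, because of both noise and kinks. Yang \cite{Yang} recently dispensed with bounded sweeps for nonconvex composite problems, but requires a block to be selected infinitely often at times when its residual is large. It is classical that coordinatewise optima obstruct coordinate methods \cite{Warga}, and block regularity is a relative of Tseng's regularity condition for essentially cyclic exact minimization \cite{Tseng}. To our knowledge, it is new that such a condition suffices for noisy subgradient steps in an arbitrary order.

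Asynchronous stochastic approximation \cite{Borkar,PL,YWS} handles noise and non-gradient fields, but keeps the components on a common time scale. For general convex costs, the methods of \cite{BHI,vE} use independent random activations, and that of \cite{CE} uses bounded gaps between activations. The deterministic dual methods of \cite{Pang,BAG} need strong convexity. The totally asynchronous methods of \cite{HH,WLMJ} solve a regularized or penalized problem. Several of these works allow outdated information, which neither \cite{LSN} nor we consider. One can also emulate a synchronous method by making fast edges wait \cite{Awerbuch}; our iteration never waits.

Some of our tools are standard. We absorb the noise into a convergent martingale as in \cite{KC}. Common Lyapunov functions built from maxima of linear functions are familiar from switched linear systems \cite{MP}. The reformulation combines the zero-gap description of optimality, allocation variables as in primal decomposition, and the squared-distance function of projection methods \cite{BC}. The main new technical step is Proposition~\ref{lyap}.

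\section{NOTATION AND BASIC DEFINITIONS}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\B$ for the closed unit ball, and $|y|_C$ for the distance from $y$ to a set $C$. A vector $w\in\R^{\bar n}$ consists of blocks $w_e\in\R^{\bar n_e}$, $e=1,\dots,m$, and $\supp w:=\{e:w_e\ne0\}$. The subscript $[k]$ denotes time.

Let $f:\R^{\bar n}\to\R$ be convex, with subdifferential $\partial f$, conjugate $f^*$ and infimum $f_{\min}$. Put
\begin{align*}
\partial_ef(y)&:=\{g_e:g\in\partial f(y)\},\\
D_\varepsilon(y)&:=\partial f(y+\varepsilon\B)+\varepsilon\B,
\end{align*}
and let $g_e^\circ(y)$ be the element of least norm in the compact convex set $\partial_ef(y)$. We call $f$ \emph{essentially coercive} if it is invariant under translations by a subspace $\cN$ and its restriction to $\cN^\perp$ has bounded sublevel sets.

\begin{definition}\label{reg}
The function $f$ is \emph{rectangular} if $\partial f(y)=\prod_e\partial_ef(y)$ for all $y$. It is \emph{block regular} if for every $y$ there is $g\in\partial f(y)$ such that
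\[
g_e=g_e^\circ(y)\quad\text{whenever }g_e^\circ(y)=0\text{ or }\bar n_e\ge2 .
\]
\end{definition}

Differentiable functions are rectangular, and rectangular functions are block regular. For scalar blocks, block regularity says that a point which minimizes $f$ in each coordinate of a set $S$ separately also minimizes $f$ in these coordinates jointly. For example, $\max_e|y_e|$ is block regular, but it is not rectangular when $m\ge2$.

\section{PROBLEM FORMULATION}

There are $N$ agents on a graph with $m$ edges and no isolated node. The edges at agent $i$ form the set $\cE_i$. As in \cite{LSN}, the problem is
\begin{align}
\min_{x\in\cX}\quad&F(x):=\sum_{i=1}^NF_i(x_i)\label{PP}\\
\text{s.t.}\quad&E_{ie}x_i=E_{je}x_j\quad\text{for each edge }e=(i,j),\notag
\end{align}
where $\cX=\cX_1\times\dots\times\cX_N$, $\cX_i\subseteq\R^{n_i}$, and $E_{ie}$ has $\bar n_e$ rows. For $e=(i,j)$ with $i<j$, set $s_{ie}=1$ and $s_{je}=-1$. The constraints read $Hx=\sum_iH_ix_i=0$, where block $e$ of $H_ix_i$ is $s_{ie}E_{ie}x_i$ for $e\in\cE_i$ and zero otherwise. The dual function is $Q=\sum_iq_i$, with
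\begin{equation}\label{local}
q_i(\lambda):=\inf_{x_i\in\cX_i}\ F_i(x_i)+\langle\lambda,H_ix_i\rangle .
\end{equation}
Note that $q_i$ depends only on $(\lambda_e)_{e\in\cE_i}$. Let $X_{i,\lambda}$ be the set of minimizers in \eqref{local}. Put $f:=-Q$, $\Qopt:=\sup Q$ and $\Lopt:=\arg\min f$.

\begin{assumption}\label{a1}
(i) Each $F_i:\R^{n_i}\to\R$ is convex, and each $\cX_i$ is closed and convex. (ii) Some $x$ in the relative interior of $\cX$ satisfies $Hx=0$. (iii) All sets $X_{i,\lambda}$ are non-empty.
\end{assumption}

This is \cite[Assumption 1]{LSN} without (H3). Closedness costs nothing, since closing $\cX_i$ does not change $q_i$.

\begin{lemma}\label{dual}
Under Assumption~\ref{a1}, $f$ is finite, convex and essentially coercive. It is rectangular if $F_i$ is strictly convex whenever $|\cE_i|\ge2$. It has a Lipschitz gradient if all $F_i$ are strongly convex.
\end{lemma}
\begin{proof}
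The function $f$ is a supremum of affine functions and is finite by (iii). It is invariant under $\cN:=(H\cX)^\perp$. By (ii) and \cite[Theorem 6.6]{Rock}, $H\cX$ is a neighborhood of $0$ in $\cN^\perp$. Take an orthonormal basis $\{b_l\}$ of $\cN^\perp$, a number $r>0$ and points $x^{\pm l}\in\cX$ with $Hx^{\pm l}=\pm rb_l$. Then
\[
f(\lambda)\ge r\max_l|\langle\lambda,b_l\rangle|-\max_{l,\pm}F(x^{\pm l}),
\]
which proves essential coercivity.

Let $h_i$ equal $F_i$ on $\cX_i$ and $+\infty$ elsewhere. Then $-q_i(\lambda)=h_i^*(-H_i^T\lambda)$ and $\partial h_i^*(-H_i^T\lambda)=X_{i,\lambda}$. If $F_i$ is strictly convex, this set is a singleton, so $q_i$ is differentiable \cite[Theorem 25.1]{Rock}. If $|\cE_i|=1$, then $q_i$ depends on one block. The sum rule now gives the second claim. The third holds because the conjugate of a closed strongly convex function has a Lipschitz gradient \cite{BC}.
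\end{proof}

\section{The Block Subgradient Algorithm under Arbitrary Schedules}

Each edge $e$ has a deterministic sequence of stepsizes $\alpha_e(0),\alpha_e(1),\dots$, all positive. Let $v_{e,[k]}=1$ if $e$ is updated at time $k$, and $v_{e,[k]}=0$ otherwise. Starting from a given $\lambda_{[0]}$, we study
\begin{subequations}\label{sys}
\begin{align}
\lambda_{[k+1]}&=\lambda_{[k]}-A_{[k]}(g_{[k]}-\xi_{[k+1]}),\quad g_{[k]}\in\partial f(\lambda_{[k]}),\\
a_{e,[k]}&=v_{e,[k]}\,\alpha_e(\gamma_{e,[k]}),\qquad\gamma_{e,[k]}=\textstyle\sum_{j<k}v_{e,[j]} .
\end{align}
\end{subequations}
Here $A_{[k]}$ multiplies block $e$ by $a_{e,[k]}$, and $\xi_{[k+1]}$ is an error. This is the model of \cite{LSN}. Algorithm~\ref{alg1} implements it, because $-Hx\in\partial f(\lambda)$ whenever $x_i\in X_{i,\lambda}$ for all $i$. Both endpoints of $e$ have access to $\lambda_e$.

\begin{algorithm}
\caption{One iteration of the method of \cite{LSN}}\label{alg1}
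\begin{algorithmic}[1]
\State Each endpoint $i$ of an active edge finds $x_i\in X_{i,\lambda}$.
\State Each active edge $e=(i,j)$, $i<j$, sets
\[
\lambda_e\leftarrow\lambda_e+\alpha_e(\gamma_e)(E_{ie}x_i-E_{je}x_j+\xi_e)
\]
and increases $\gamma_e$ by one.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{a2}
For every $e$, $\sum_n\alpha_e(n)=\infty$. Moreover, $\Sigma:=\sum_e\sum_n\alpha_e(n)^2<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
The variables $g_{[k]}$, $v_{[k]}$ and $\xi_{[k]}$ are adapted to a filtration $\{\cF_k\}$, and $\E[|\xi_{[k+1]}|^2\mid\cF_k]\le\sigma^2$ for a constant $\sigma$. We write $\beta_{[k]}:=\E[\xi_{[k+1]}\mid\cF_k]$.
\end{assumption}

\begin{remark}
The schedule may depend on the whole past and on the current subgradient. The bias $\beta_{[k]}$ is defined conditionally on the current activation. The martingale argument in \cite{LSN} needs this as well, since otherwise a schedule could select the errors of one sign.
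\end{remark}

Let $S$ be the random set of edges that are updated infinitely often. Freeze all other blocks at their final values, and let $\Lambda_S$ be the set of minimizers of $f$ on the resulting affine subspace. We call the schedule \emph{fair} if $S$ contains every edge; then $\Lambda_S=\Lopt$.

We state the main result for a general convex function $f$. By Lemma~\ref{dual}, essential coercivity is automatic for $f=-Q$.

\begin{theorem}\label{main}
Let $f:\R^{\bar n}\to\R$ be convex, essentially coercive and block regular. Let Assumptions~\ref{a2} and~\ref{a3} hold, with $\beta_{[k]}\to0$ almost surely. Then, almost surely,
\begin{equation}\label{dich}
|\lambda_{[k]}|_{\Lambda_S}\to0\qquad\text{or}\qquad|\lambda_{[k]}|_{\Lopt}\to\infty .
\end{equation}
In particular, $|\lambda_{[k]}|_{\Lopt}\to0$ almost surely on the event that the schedule is fair and $\{\lambda_{[k]}\}$ has a bounded subsequence.
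\end{theorem}

The proof does not use a limiting differential inclusion. The difficulty is that one edge may be idle while others make arbitrarily many steps, so even a tiny increase of a Lyapunov function per step could accumulate. We therefore approximate $f$ by a function $V$ that no small perturbed block step can increase at all (Proposition~\ref{lyap}). This yields a deterministic estimate that is uniform over schedules (Proposition~\ref{det}), which we apply along sample paths. Both propositions are proved in the Appendix. In both, $f$ is as in Theorem~\ref{main}.

\begin{proposition}\label{lyap}
Let $K$ be a non-empty sublevel set of $f$, and let $\delta>0$. There are $G,\kappa>0$ and a family $\mathcal A$ of affine functions, with gradients in $G\B$, such that $V:=\sup_{\ell\in\mathcal A}\ell$ has the following properties.
\begin{enumerate}[(i)]
\item $V\le f+\delta$ everywhere, and $V\ge f$ on $K$.
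\item Let $y\in K$, and let $\ell\in\mathcal A$ have gradient $w$ and satisfy $\ell(y)\ge V(y)-\kappa$. Then $\langle w_e,u_e\rangle\ge\kappa$ for all $e\in\supp w$ and all $u\in D_\kappa(y)$.
\end{enumerate}
\end{proposition}

Thus a nearly active piece of $V$ either does not depend on block $e$ or decreases at a definite rate when $e$ is updated. Call an interval of times an \emph{epoch} if, for every $e$, the numbers $a_{e,[k]}$ sum to at least $1$ over it.

\begin{proposition}\label{det}
Let $R\ge f_{\min}$ and $\delta\in(0,1]$. Every sufficiently small $\varepsilon>0$ has the following property. Let $y_{[k+1]}=y_{[k]}-A_{[k]}u_{[k]}$, with arbitrary $a_{e,[k]}\ge0$ and $f(y_{[0]})\le R$. Suppose that
\begin{equation}\label{small}
u_{[k]}\in D_\varepsilon(y_{[k]}),\qquad|y_{[k+1]}-y_{[k]}|\le\varepsilon
\end{equation}
whenever $f(y_{[k]})\le R+1$. Then $f(y_{[k]})\le R+\delta$ for all $k$. Moreover, $f(y_{[k]})\le f_{\min}+\delta$ whenever $[0,k)$ contains $\lceil(R-f_{\min})/\varepsilon\rceil$ disjoint epochs.
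\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Each stepsize $\alpha_e(n)$ is used at most once, so $\sum_k|A_{[k]}|^2\le\Sigma$ on every path. Hence
\[
\zeta_{[k]}:=\sum_{j<k}A_{[j]}(\xi_{[j+1]}-\beta_{[j]})
\]
is a martingale with $\E|\zeta_{[k]}|^2\le\sigma^2\Sigma$, and it converges almost surely. Fix a path on which $\zeta_{[k]}$ converges, $\beta_{[k]}\to0$, and the second alternative in \eqref{dich} fails. By Lemma~\ref{basic} in the Appendix, there is a finite $R>\liminf_kf(\lambda_{[k]})$.

If $S$ is empty, there is nothing to prove. Otherwise, after the last update outside $S$, the blocks in $S$ follow a recursion of the same form for a restriction of $f$. This restriction is essentially coercive and block regular by Lemma~\ref{basic}. The rest of the argument is pathwise, so we may assume that the schedule is fair. Then there are infinitely many disjoint epochs by Assumption~\ref{a2}.

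Let $\delta\in(0,1]$, and let $G'\ge1$ bound the subgradients of $f$ on $\{f\le R+1\}+\B$. Take $\varepsilon\le\delta/G'$ as in Proposition~\ref{det}. Choose $k_0$ such that $f(\lambda_{[k_0]})\le R$ and, for all $k\ge k_0$,
\begin{equation}\label{late}
|\zeta_{[k]}-\zeta_{[k_0]}|\le\varepsilon,\quad|\beta_{[k]}|\le\varepsilon,\quad(G'+1)|A_{[k]}|\le\varepsilon .
\end{equation}
For $k\ge k_0$, put
\[
y_{[k]}:=\lambda_{[k]}-\zeta_{[k]}+\zeta_{[k_0]},\qquad u_{[k]}:=g_{[k]}-\beta_{[k]} .
\]
Then $y_{[k+1]}=y_{[k]}-A_{[k]}u_{[k]}$ and $u_{[k]}\in D_\varepsilon(y_{[k]})$. If $f(y_{[k]})\le R+1$, then $|g_{[k]}|\le G'$, so \eqref{small} holds. Proposition~\ref{det}, started at $k_0$, gives $f(y_{[k]})\le R+1$ for all $k\ge k_0$, and $f(y_{[k]})\le f_{\min}+\delta$ for large $k$. By the subgradient inequality, $f(\lambda_{[k]})\le f(y_{[k]})+G'\varepsilon$. Therefore
\begin{equation}\label{twodelta}
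\limsup_{k\to\infty}f(\lambda_{[k]})\le f_{\min}+2\delta .
\end{equation}
As $\delta$ is arbitrary, $f(\lambda_{[k]})\to f_{\min}$, and Lemma~\ref{basic} gives $|\lambda_{[k]}|_{\Lopt}\to0$.
\end{proof}

The bias enters \eqref{twodelta} only through \eqref{late}. We have thus also proved the following counterpart of \cite[Theorem 2]{LSN}, without the balance condition on the stepsizes used there.

\begin{corollary}
Let $f$ be as in Theorem~\ref{main}, and let Assumptions~\ref{a2} and~\ref{a3} hold. For $R>f_{\min}$ and $\delta\in(0,1]$ there is $\varepsilon>0$, depending only on $f$, $R$ and $\delta$, such that \eqref{twodelta} holds almost surely on the event that the schedule is fair, $\liminf_kf(\lambda_{[k]})<R$ and $\limsup_k|\beta_{[k]}|<\varepsilon$.
\end{corollary}

\section{Additional Results}

We first give conditions that exclude the second alternative in \eqref{dich}. We then show that block regularity is needed, and finally that it can always be arranged.

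\subsection{Excluding Divergence}

Divergence can occur even for one edge and no errors. For $f(\lambda)=\lambda^4/4$, $\alpha(n)=1/(n+1)$ and $\lambda_{[0]}=2$, induction gives $\alpha(k)\lambda_{[k]}^2\ge4$ and $|\lambda_{[k+1]}|\ge3|\lambda_{[k]}|$.

\begin{corollary}\label{stable}
In Theorem~\ref{main}, let $\beta_{[k]}=0$ for all $k$.
\begin{enumerate}[(i)]
\item The probability of the second alternative is at most $C\Sigma$, where $C$ depends only on $f$, $\lambda_{[0]}$ and $\sigma$.
\item If $f$ has a Lipschitz gradient, this probability is zero.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $R=f(\lambda_{[0]})$ and $\delta=1$, and choose $G'$ and $\varepsilon$ as in the proof of Theorem~\ref{main}. Put $C:=\max\{\sigma^2,(G'+1)^2\}/\varepsilon^2$. We may assume that $C\Sigma<1$. Then the last inequality in \eqref{late} holds for all $k$. By Doob's inequality, $\sup_k|\zeta_{[k]}|\le\varepsilon$ with probability at least $1-C\Sigma$. On this event \eqref{late} holds with $k_0=0$. The first conclusion of Proposition~\ref{det}, which does not require fairness, then gives $f(\lambda_{[k]})\le R+2$ for all $k$.

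(ii) Let $L$ be the Lipschitz constant and $U_k:=f(\lambda_{[k]})-f_{\min}$. We have $\langle g_{[k]},A_{[k]}g_{[k]}\rangle\ge0$ and $|g_{[k]}|^2\le2LU_k$. The descent lemma therefore gives
\[
\E[U_{k+1}\mid\cF_k]\le(1+L^2|A_{[k]}|^2)U_k+\tfrac12L\sigma^2|A_{[k]}|^2 .
\]
By Lemma~\ref{RS} in the Appendix, $U_k$ is almost surely bounded.
\end{proof}

\subsection{Necessity of Block Regularity}

As in \cite{LSN}, a trajectory of \eqref{sys} may use any subgradient at each step. A \emph{translate} of problem \eqref{PP} is obtained by replacing $F(x)$ with $F(x-c)$ for a fixed vector $c$.

\begin{theorem}\label{nec}
Let Assumption~\ref{a1} hold, and take $\xi_{[k]}=0$ and $\alpha_e(n)=1/(n+1)$.
\begin{enumerate}[(i)]
\item Suppose that all blocks are scalar. Then \eqref{dich} holds for every trajectory of every schedule if and only if $f$ is block regular.
\item Suppose that $\cX$ is the whole space and $H$ has full row rank. If $f$ is rectangular, Theorem~\ref{main} applies to every translate. Otherwise, some translate has a constant non-optimal trajectory under the round-robin schedule, although (H1)--(H4) hold.
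\end{enumerate}
\end{theorem}
\begin{proof}
(i) Sufficiency is Theorem~\ref{main}. Suppose that Definition~\ref{reg} fails at $\bar\lambda$, and let $S:=\{e:g_e^\circ(\bar\lambda)=0\}$. Then $S\neq\emptyset$ and no subgradient at $\bar\lambda$ vanishes on all of $S$. Thus $\bar\lambda$ does not minimize $f$ over the blocks in $S$. Start at $\bar\lambda$ and update the edges of $S$ one at a time in cyclic order. When $e$ is updated, choose a subgradient with $g_e=0$. The trajectory stays at $\bar\lambda\notin\Lambda_S$, so \eqref{dich} fails.

(ii) Every translate satisfies Assumption~\ref{a1}, and it satisfies (H3) because $\cN=\{0\}$ in Lemma~\ref{dual}. Its negative dual function is $f_c(\lambda)=f(\lambda)-\langle\lambda,Hc\rangle$, which is rectangular if $f$ is. If $f$ is not rectangular, choose $\bar\lambda$ and
\[
b\in\Big(\prod_e\partial_ef(\bar\lambda)\Big)\setminus\partial f(\bar\lambda),
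\]
and solve $Hc=b$. Then $0\in\partial_ef_c(\bar\lambda)$ for every $e$, but $0\notin\partial f_c(\bar\lambda)$. The construction in (i) gives the required trajectory.
\end{proof}

For consensus on a tree, the condition in (ii) can be read off from the costs.

\begin{corollary}
Let Assumption~\ref{a1} hold on a tree, with $\cX_i=\R$ and $E_{ie}=1$. Then $f$ is rectangular if and only if every agent that is not a leaf has a strictly convex cost.
\end{corollary}
\begin{proof}
Sufficiency is in Lemma~\ref{dual}. For necessity, write $f(\lambda)=\sum_jF_j^*(y_j)$, where $y=-H^T\lambda$ ranges over $\{y:\sum_jy_j=0\}$. Each $F_j^*$ is finite on $\R$, so it has at most countably many kinks. Suppose that $i$ is not a leaf and $F_i$ is not strictly convex. Then $F_i^*$ has a kink. Since $N\ge3$, we can place $y_i$ at this kink and every other $y_j$ at a point where $F_j^*$ is differentiable. There $\partial f(\lambda)$ is a non-degenerate segment parallel to $H_i$. As $H_i$ has at least two non-zero entries, this segment is not a product of intervals.
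\end{proof}

\subsection{General Convex Costs}

We now assume only Assumption~\ref{a1}. Edge $e$ stores $\omega_e=(\lambda_e,z_e,t_e)\in\R^{2\bar n_e+1}$. The vector $z_e$ estimates the shared value $E_{ie}x_i$. The scalar $t_e$ transfers part of the duality gap between the two endpoints. Define
\[
\langle\lambda,z\rangle_i:=\sum_{e\in\cE_i}s_{ie}\langle\lambda_e,z_e\rangle,\qquad\tau_i(t):=\sum_{e\in\cE_i}s_{ie}t_e .
\]
Both expressions sum to zero over $i$. With $\omega^i:=(\omega_e)_{e\in\cE_i}$, let
\begin{align*}
p_i(z)&:=\sup_\lambda\ \{q_i(\lambda)-\langle\lambda,z\rangle_i\},\\
C_i&:=\{\omega^i:p_i(z)-q_i(\lambda)\le\tau_i(t)\},\\
\tilde f(\omega)&:=\tfrac12\textstyle\sum_i|\omega^i|_{C_i}^2 .
\end{align*}
The set $C_i$ is non-empty, closed and convex, and it depends only on the data of agent $i$. Let $\pi^i=(\lambda^i,z^i,t^i)$ be the projection of $\omega^i$ onto $C_i$. The gradient of $\frac12|\omega^i|_{C_i}^2$ is $\omega^i-\pi^i$, which is $1$-Lipschitz in $\omega^i$ \cite{BC}. Hence, when \eqref{sys} is applied to $\tilde f$, an active edge $e=(i,j)$ performs
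\begin{equation}\label{lifted}
\omega_e\leftarrow\omega_e+\alpha_e(\gamma_e)\,(\pi_e^i+\pi_e^j-2\omega_e+\xi_e).
\end{equation}

\begin{lemma}\label{gap}
The function $\tilde f$ is convex and essentially coercive, and its gradient is $2$-Lipschitz. The set $Z:=\arg\min\sum_ip_i$ is non-empty and compact. The set of minimizers of $\tilde f$ is
\begin{multline}\label{Omega}
\Oopt=\{(\lambda,z,t):\lambda\in\Lopt,\ z\in Z,\\
\tau_i(t)+\langle\lambda,z\rangle_i=0\text{ for all }i\}.
\end{multline}
\end{lemma}
\begin{proof}
Convexity is clear. Each edge has two endpoints, so the linear map $\omega\mapsto(\omega^i)_i$ has norm $\sqrt2$. This gives the Lipschitz constant.

By the definition of $p_i$,
\[
\Delta_i(\lambda,z):=p_i(z)-q_i(\lambda)+\langle\lambda,z\rangle_i\ge0,
\]
with equality if and only if $(s_{ie}z_e)_{e\in\cE_i}$ is a supergradient of $q_i$ at $\lambda$. Also $\sum_i\Delta_i(\lambda,z)=\sum_ip_i(z)-Q(\lambda)$.

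Take $\lambda\in\Lopt$. By the sum rule, there are supergradients $h^i$ of $q_i$ at $\lambda$ with $h^i_e+h^j_e=0$ for each $e=(i,j)$. Setting $z_e:=s_{ie}h_e^i=s_{je}h_e^j$ makes every $\Delta_i$ vanish. Hence $\min\sum_ip_i=\Qopt$, and every $\Delta_i$ vanishes on $\Lopt\times Z$. The closed set $Z$ is bounded, because each $q_i$ has a bounded set of supergradients at $\lambda$.

Suppose that $\tilde f(\omega)=0$. Summing the inequalities that define the sets $C_i$ gives $\sum_ip_i(z)\le Q(\lambda)$. Thus $(\lambda,z)\in\Lopt\times Z$ and each of the inequalities is an equality, so $\omega$ lies in the set \eqref{Omega}. Conversely, $\tilde f$ vanishes on that set. The set is non-empty, since we may take $t_e=-\langle\lambda_e,z_e\rangle$. This proves \eqref{Omega}.

Finally, fix $(\bar\lambda,\bar z,\bar t)\in\Oopt$. The ray from this point in the direction $(\nu,\mu,\theta)$ stays in $\Oopt$ if and only if $\nu\in\cN$, $\mu=0$ and $\tau_i(\theta)+\langle\nu,\bar z\rangle_i=0$ for all $i$. These conditions define a subspace, so $\tilde f$ is essentially coercive by Lemma~\ref{basic}.
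\end{proof}

\begin{theorem}\label{lift}
Let Assumption~\ref{a1} hold, and let the schedule be almost surely fair. Suppose that either
\begin{enumerate}[(a)]
\item Assumptions~\ref{a2} and~\ref{a3} hold with $\beta_{[k]}=0$ for all $k$; or
\item there are no errors, $\sum_n\alpha_e(n)=\infty$ for every $e$, and $\bar\alpha:=\sup_{e,n}\alpha_e(n)<1$.
\end{enumerate}
Then, from any initial point, \eqref{lifted} satisfies $|\omega_{[k]}|_{\Oopt}\to0$ almost surely. In particular, $|\lambda_{[k]}|_{\Lopt}\to0$.

Suppose in addition that each $F_i$ has bounded sublevel sets on $\cX_i$. Then $F_i$ has a minimizer $x_{i,[k]}$ on the set $\{x_i\in\cX_i:E_{ie}x_i=z^i_{e,[k]}\text{ for all }e\in\cE_i\}$, and the distance from $x_{[k]}$ to the solution set of \eqref{PP} tends to zero almost surely.
\end{theorem}
\begin{proof}
The function $\tilde f$ is differentiable, hence block regular. Case (a) follows from Lemma~\ref{gap}, Theorem~\ref{main} and Corollary~\ref{stable}(ii). In case (b), the descent lemma gives
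\begin{align*}
\tilde f(\omega_{[k]})-\tilde f(\omega_{[k+1]})
&\ge\sum_ea_{e,[k]}(1-a_{e,[k]})|\nabla_e\tilde f(\omega_{[k]})|^2\\
&\ge(1-\bar\alpha)|\omega_{[k+1]}-\omega_{[k]}|^2 .
\end{align*}
Thus $\tilde f(\omega_{[k]})\le R:=\tilde f(\omega_{[0]})$ and $\omega_{[k+1]}-\omega_{[k]}\to0$. For every $\delta\in(0,1]$, Proposition~\ref{det} applies from some time on. Hence $\tilde f(\omega_{[k]})\to0$, and $|\omega_{[k]}|_{\Oopt}\to0$ by Lemma~\ref{basic}.

For the last claim, let
\[
\hat F_i(z):=\inf\{F_i(x_i):x_i\in\cX_i,\ E_{ie}x_i=z_e\ \forall e\in\cE_i\}.
\]
By compactness of the sublevel sets, $\hat F_i$ is closed, proper and convex, and the infimum is attained when it is finite. Since $q_i(\lambda)=\inf_z\{\hat F_i(z)+\langle\lambda,z\rangle_i\}$, biconjugation gives $p_i=\hat F_i$. As $\pi^i\in C_i$, the value $p_i(z^i)$ is finite, so $x_{i,[k]}$ exists.

Drop the time index. Let $\bar\omega=(\bar\lambda,\bar z,\bar t)$ be the point of $\Oopt$ nearest to $\omega$, and put $r:=|\omega-\bar\omega|$. Since $\bar\omega^i\in C_i$, we have $|\pi^i-\bar\omega^i|\le r$. Therefore $(Hx)_e=z_e^i-z_e^j=O(r)$. Using $\pi^i\in C_i$, then $\Delta_i(\bar\lambda,\bar z)=0$, and then the boundedness of $Z$, we get
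\begin{align*}
F_i(x_i)=p_i(z^i)&\le q_i(\lambda^i)+\tau_i(t^i)\\
&\le q_i(\bar\lambda)+\langle\lambda^i-\bar\lambda,\bar z\rangle_i+\tau_i(t^i)\\
&=q_i(\bar\lambda)+\tau_i(\bar t)+O(r).
\end{align*}
Summing gives $F(x)\le\Qopt+O(r)$. Each $F_i$ is bounded below on $\cX_i$ and has bounded sublevel sets there, so $\{x_{[k]}\}$ is bounded. Every cluster point is feasible and has cost at most $\Qopt$. It is optimal by weak duality.
\end{proof}

\begin{remark}
With stepsize $1/2$ and no errors, \eqref{lifted} replaces $\omega_e$ by the midpoint of $\pi^i_e$ and $\pi^j_e$. No counter or problem constant is used. The price is a message of length $2\bar n_e+1$ and a harder local problem, namely a projection onto $C_i$. For a fixed multiplier of the single inequality defining $C_i$, this projection separates into proximal steps for $p_i$ and $-q_i$.
\end{remark}

\section{A Numerical Example}\label{S-NE}

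The trajectories in Theorem~\ref{nec} rely on unfavorable choices among subgradients. The following example shows that \cite[Theorem 1]{LSN} fails even when every local problem that is solved has a unique solution. All iterates are computed exactly.

Take the path $1$--$2$--$3$ with constraints $x_1=x_2$ and $x_2=x_3$. Let $\cX_i=[-1,1]$, $F_1(x)=F_3(x)=x^2/2$ and $F_2=0$. On $[-1,1]^2$,
\[
f(\lambda)=|\lambda_1-\lambda_2|+\tfrac12(\lambda_1^2+\lambda_2^2).
\]
Hence $\Lopt=\{0\}$, and Assumption~\ref{a1} and (H3) hold. If $\lambda\in[-1,1]^2$ and $\lambda_1\ne\lambda_2$, the local solutions are
\[
x_1=-\lambda_1,\qquad x_2=\operatorname{sign}(\lambda_1-\lambda_2),\qquad x_3=\lambda_2 .
\]
So an error-free update of the \emph{smaller} multiplier $\lambda_e$, with stepsize $\alpha$, multiplies $1-\lambda_e$ by $1-\alpha$.

Update the two edges alternately, beginning with edge $1$, and let
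\[
\lambda_{[0]}=(0,\tfrac13),\quad\alpha_1(n)=\frac1{n+2},\quad\alpha_2(n)=\frac1{n+5/2}.
\]
Both sequences follow the rule $\alpha^+=\alpha/(1+\alpha)$, and (H1), (H2) and Assumption~\ref{a2} hold. Since $\frac1{n+1}>\frac1{n+3/2}>\frac1{n+2}$, induction shows that the updated multiplier is always strictly the smaller one, and that
\[
\lambda_{[2n]}=\Big(1-\frac1{n+1},\ 1-\frac1{n+3/2}\Big).
\]
The iterates are bounded, so (H4) holds. They converge to $(1,1)$, where $Q=-1<0=\Qopt$.

Block regularity fails at $(1,1)$, where $\partial f$ is the segment from $(0,2)$ to $(2,0)$. The gap in \cite{LSN} is in the proof of Proposition 3 there, which takes weak limits of the activations and of the subgradients separately. In this example the two are correlated, and the limit of their product is not the product of their limits.

If $F_1$ and $F_2$ are exchanged, the dual function is still non-differentiable, but it is rectangular by Lemma~\ref{dual}, so Theorem~\ref{main} applies. For the original costs, \eqref{Omega} gives $\Oopt=\{0\}$. By Theorem~\ref{lift}, the iteration \eqref{lifted} converges to $0$ under the same schedule and stepsizes.

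\section{Conclusion and Future Work}

For block regular dual functions, asynchronous dual decomposition needs no relation between the update times or the stepsizes of different edges. For scalar edge constraints, these are exactly the functions for which \eqref{dich} always holds. All other convex problems satisfying Assumption~\ref{a1} are covered by splitting the duality gap along the edges.

Three questions remain open here. For a single fixed problem with vector blocks, we have not determined the exact condition for \eqref{dich}. The number of epochs in Proposition~\ref{det} does not depend on the schedule, but it comes from a compactness argument and gives no explicit rate. Finally, we have not treated outdated multipliers.

\appendix
\subsection{Background Lemmas}

\begin{lemma}\label{basic}
A convex function $f:\R^{\bar n}\to\R$ is essentially coercive if and only if some non-empty sublevel set has a subspace as its recession cone. This subspace is then $\cN$, and the following hold.
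\begin{enumerate}[(i)]
\item The set $\Lambda:=\arg\min f$ is non-empty. We have $f(y_{[k]})\to f_{\min}$ if and only if $|y_{[k]}|_\Lambda\to0$, and $f(y_{[k]})\to\infty$ if and only if $|y_{[k]}|_\Lambda\to\infty$.
\item The map $\partial f$ has a closed graph, is invariant under $\cN$, and is bounded on each set $\{f\le R\}+\B$.
\item A function obtained from $f$ by freezing some blocks is essentially coercive. It is block regular if $f$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
All non-empty sublevel sets have the same recession cone, which consists of the directions along which $f$ is non-increasing. They are bounded exactly when this cone is $\{0\}$ \cite[Theorems 8.4, 8.6 and 8.7]{Rock}. If the cone is a subspace $\cN$, then $f$ is constant along $\cN$, and the cone of its restriction to $\cN^\perp$ is $\{0\}$. The converse is immediate.

For (i) and (ii), project onto $\cN^\perp$, where the sublevel sets are compact, and use the continuity of $f$ and \cite[Theorems 24.4 and 24.7]{Rock}. For (iii), the new recession cone is the intersection of $\cN$ with a subspace. The new subdifferential is the projection of $\partial f$ onto the remaining blocks \cite[Theorem 23.9]{Rock}, so Definition~\ref{reg} is inherited.
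\end{proof}

\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{RS}
Let $U_k,b_k,c_k\ge0$ be adapted to $\{\cF_k\}$. Suppose that $\E[U_{k+1}\mid\cF_k]\le(1+b_k)U_k+c_k$ and $\sum_k(b_k+c_k)<\infty$ almost surely. Then $U_k$ converges almost surely to a finite limit.
\end{lemma}

\subsection{Proof of Proposition~\ref{lyap}}

The idea is to raise the affine minorants of $f$ by small amounts, favoring first those with few non-zero blocks and then those of small norm.

Let $G>0$ bound the subgradients of $f$ on $K$, and define
\[
\Gamma(y,w):=f(y)+f^*(w)-\langle w,y\rangle\in[0,\infty].
\]
This function is lower semicontinuous, and it vanishes exactly when $w\in\partial f(y)$. For fixed $w$, it is continuous in $y$ or identically infinite. It is invariant under translation of $y$ by $\cN$, because $f^*(w)=\infty$ unless $w\in\cN^\perp$.

We construct compact sets
\[
\{0\}=\cW_0\subseteq\cW_1\subseteq\dots\subseteq\cW_L=G\B
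\]
and numbers $\delta_0=\delta$ and $0<\delta_l\le\delta_{l-1}/4$. Given those with index below $l$, set
\[
K_l:=\{y\in K:\Gamma(y,w')\ge\delta_j/2\ \ \forall j<l,\ \forall w'\in\cW_j\}.
\]
These sets decrease with $l$. They are closed and invariant under $\cN$, and $K_l\cap\cN^\perp$ is compact. Moreover,
\begin{equation}\label{excl}
\partial f(y)\cap\cW_{l-1}=\emptyset\qquad\text{for }y\in K_l .
\end{equation}
The construction will ensure the following property for each $l\ge1$.

\smallskip\noindent
$(P_l)$ \emph{If $y\in K_l$, $w\in\cW_l$ and $\Gamma(y,w)\le\delta_l$, then $\langle w_e,u_e\rangle\ge\delta_l$ for all $e\in\supp w$ and $u\in D_{\delta_l}(y)$.}
\smallskip

Let $\cZ_d:=\{w\in G\B:|\supp w|\le d\}$, a compact set. We proceed in rounds $d=1,\dots,m$. At the start of round $d$, the objects with index at most some $b$ have been chosen, and $\cW_b=\cZ_{d-1}$. Steps 1--3 describe the round.

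\emph{Step 1: a lower bound on the non-zero blocks.} We claim that there is $\rho>0$ such that, for all $y\in K_{b+1}$ and $w\in\partial f(y)\cap\cZ_d$,
\begin{equation}\label{rho}
|\supp w|=d,\qquad|g_e^\circ(y)|\ge\rho\quad\forall e\in\supp w .
\end{equation}
The first statement follows from \eqref{excl}. Suppose that no $\rho$ works for the second. After translating and passing to a subsequence, there are $y^n\in K_{b+1}\cap\cN^\perp$ and $w^n,u^n\in\partial f(y^n)$ such that $\supp w^n$ is a fixed set $T$ of size $d$, and $u_e^n\to0$ for a fixed $e\in T$. A further subsequence converges to some $y\in K_{b+1}$ and $w,u\in\partial f(y)$. Here $w$ vanishes outside $T$, and $u_e=0$. Thus $g_{e'}^\circ(y)=0$ for every $e'\notin T\setminus\{e\}$. By block regularity, $\partial f(y)$ meets $\cZ_{d-1}$, contradicting \eqref{excl}.

\emph{Step 2: the sets.} Let $w_J$ denote the part of $w$ in the blocks $J:=\{e:\bar n_e\ge2\}$. Choose a positive integer $M$ so large that $\eta:=G^2/M$ satisfies $G\sqrt\eta\le\rho^2/2$. For $r=1,\dots,M$, put
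\[
\cW_{b+r}:=\cZ_{d-1}\cup\{w\in\cZ_d:|w_J|^2\le r\eta\}.
\]
Then $\cW_{b+M}=\cZ_d$. Let $l=b+r$, and suppose that $\delta_0,\dots,\delta_{l-1}$ have been chosen. We claim that for $y\in K_l$, $w\in\partial f(y)\cap\cW_l$ and $u\in\partial f(y)$,
\begin{equation}\label{exact}
|\supp w|=d,\qquad\langle w_e,u_e\rangle\ge\rho^2/2\quad\forall e\in\supp w .
\end{equation}
Since $K_l\subseteq K_{b+1}$, \eqref{rho} applies. It gives the first statement, and hence $|w_J|^2\le r\eta$. If $e\in\supp w$ is a scalar block, then $w_e$ and $u_e$ lie in an interval at distance at least $\rho$ from zero, so $w_eu_e\ge\rho^2$.

For the other blocks, take $g\in\partial f(y)$ as in Definition~\ref{reg}. It vanishes outside $\supp w$, so $g\in\cZ_d$. We have $|g_J|^2\ge(r-1)\eta$: this is trivial for $r=1$ and follows from \eqref{excl} for $r\ge2$. For $e\in J$, the vector $g_e$ has least norm in $\partial_ef(y)$, so
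\[
\langle g_e,w_e\rangle\ge|g_e|^2,\qquad\langle g_e,u_e\rangle\ge|g_e|^2 .
\]
The first inequality gives $|w_J-g_J|^2\le|w_J|^2-|g_J|^2\le\eta$. For $e\in J\cap\supp w$, the second then gives
\[
\langle w_e,u_e\rangle\ge|g_e|^2-G\sqrt\eta\ge\rho^2/2 .
\]
This proves \eqref{exact}.

\emph{Step 3: the numbers.} We choose $\delta_l$ for $l=b+1,\dots,b+M$ in turn. The set $K_l$ does not depend on $\delta_l$. Suppose that $(P_l)$ fails for a sequence of candidate values $\epsilon_n\downarrow0$. Then there are $y^n\in K_l\cap\cN^\perp$, $w^n\in\cW_l$ and $u^n\in D_{\epsilon_n}(y^n)$ with
\[
\Gamma(y^n,w^n)\le\epsilon_n,\qquad\langle w_e^n,u_e^n\rangle<\epsilon_n
\]
for some $e\in\supp w^n$. Pass to a subsequence along which $e$ and $T:=\supp w^n$ are fixed and the three sequences converge. The limits satisfy $y\in K_l$, $w\in\partial f(y)\cap\cW_l$, $u\in\partial f(y)$ and $\langle w_e,u_e\rangle\le0$. Now $\supp w\subseteq T$ and $|T|\le d$, while $|\supp w|=d$ by \eqref{exact}. Hence $e\in\supp w$, which contradicts \eqref{exact}. So $(P_l)$ holds for some $\delta_l\in(0,\delta_{l-1}/4]$. This completes the round. After round $m$ we have reached $\cW_L=\cZ_m=G\B$.

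\emph{Step 4: the function.} Put $\kappa:=\delta_L$. Let $\mathcal A$ consist of the functions
\[
\ell_{l,w}(y):=\langle w,y\rangle-f^*(w)+\delta_l=f(y)-\Gamma(y,w)+\delta_l,
\]
where $0\le l\le L$, $w\in\cW_l$ and $f^*(w)<\infty$. Clearly $V\le f+\delta$. For $y\in K$, any $w\in\partial f(y)$ lies in $\cW_L$, so $V(y)\ge f(y)+\kappa$. This proves (i).

For (ii), let $y\in K$ and $\ell_{l,w}(y)\ge V(y)-\kappa$. If $l=0$, then $w=0$ and there is nothing to prove. Let $l\ge1$. Since $\ell_{l,w}(y)\ge f(y)$, we have $\Gamma(y,w)\le\delta_l$. For $j<l$ and $w'\in\cW_j$,
\[
\delta_j-\Gamma(y,w')\le V(y)-f(y)\le\delta_l+\kappa\le\delta_j/2 .
\]
Thus $y\in K_l$. As $\kappa\le\delta_l$, property $(P_l)$ gives (ii).\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{det}}

Apply Proposition~\ref{lyap} with $K=\{f\le R+2\}$. Let $\varepsilon$ be so small that $\max\{1,G\}\varepsilon\le\kappa/2$ and $\{f\le R+1\}+\varepsilon\B\subseteq K$. This is possible by Lemma~\ref{basic}(ii).

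Suppose that $f(y_{[k]})\le R+1$ and $V(y_{[k]})\le c$. We claim that every $\ell\in\mathcal A$, with gradient $w$, satisfies
\begin{equation}\label{step}
\ell(y_{[k+1]})\le\max\Big\{\ell(y_{[k]})-\kappa\!\!\sum_{e\in\supp w}\!\!a_{e,[k]},\ c-\frac\kappa2\Big\}.
\end{equation}
If $\ell(y_{[k]})\ge c-\kappa$, then Proposition~\ref{lyap}(ii) applies to $u_{[k]}$ and gives the first bound. Otherwise, \eqref{small} gives $\ell(y_{[k+1]})\le c-\kappa+G\varepsilon$, which implies the second.

Taking $c=V(y_{[k]})$ in \eqref{step} shows that $V(y_{[k+1]})\le V(y_{[k]})$. Also $y_{[k+1]}\in K$ by \eqref{small}. By induction, $V(y_{[k]})$ is non-increasing and
\[
f(y_{[k]})\le V(y_{[k]})\le V(y_{[0]})\le R+\delta\le R+1
\]
for all $k$. This is the first conclusion.

Now let $[j,k)$ be an epoch, and iterate \eqref{step} over it with the fixed value $c=V(y_{[j]})$. A non-constant $\ell\in\mathcal A$ has $\supp w\neq\emptyset$, so
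\[
\ell(y_{[k]})\le\max\{c-\kappa,\ c-\kappa/2\}\le c-\varepsilon .
\]
A constant $\ell\in\mathcal A$ is at most $f_{\min}+\delta$, because $V\le f+\delta$. Hence
\[
V(y_{[k]})\le\max\{V(y_{[j]})-\varepsilon,\ f_{\min}+\delta\}.
\]
After $\lceil(R-f_{\min})/\varepsilon\rceil$ disjoint epochs, we therefore have $f(y_{[k]})\le V(y_{[k]})\le f_{\min}+\delta$, and this persists by monotonicity.\hfill$\blacksquare$

\end{document}
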